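# Phase Retrieval from Conditional Quantiles Alone: Optimal Recovery under Gaussian and Coded Diffraction Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

A noisy intensity can identify a signal through one quantile of its distribution, even when it has no mean. We study complex phase retrieval from conditionally independent responses satisfying

$$Q_\tau(Y_i\mid a_1,\dots,a_N)=|a_i^*x_\star|^2 .$$

Each noise law may depend arbitrarily on the sensing vectors and needs neither moments nor a density. We give a first-order method, lifted quantile flow (LQF), that starts at zero and uses no noise parameter other than $\tau$. It converges geometrically until its error is of the order of the gap between the noise quantiles at levels $\tau\pm C\sqrt{n/N}$. If the conditional densities are at least $\kappa$ near zero, a unit signal is recovered to error $O(\kappa^{-1}\sqrt{n/N})$ from $N\gtrsim n$ Gaussian measurements. This removes the logarithms and the independent-noise hypothesis from the previous guarantee for this model. The same error bound holds for coded diffraction patterns as soon as the number of masks is at least a constant times $\log n$. Lower bounds show that the rate is optimal for both designs and that the order of the mask count cannot be reduced.

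## 1 Introduction

Phase retrieval asks for a vector $x_\star\in\mathbb C^n$, up to a global phase, from noisy values of $|a_i^*x_\star|^2$. Anonymous (2026) proposed treating the intensity as a prescribed conditional quantile of the response. Their main result, Theorem 2, concerns robust quantile Wirtinger flow (RQWF). For a unit signal and $N\gtrsim n\log(N/\zeta)$, it gives error of order $\kappa^{-1}\sqrt{n\log(N/\zeta)/N}$ with probability $1-\zeta$.

That theorem needs much more than the quantile identity. The errors must be identically distributed and independent of the sensing vectors, with a locally Lipschitz density, and the step size uses bounds on this density. The sensing vectors must be independent Gaussians. These hypotheses exclude noise whose size varies with brightness, and they exclude diffraction measurements. Dependent noise and tuning for an unknown noise law are both left open there.

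Our main result removes these restrictions. For a unit signal whose conditional noise densities are at least $\kappa$ near zero, it yields

$$\operatorname{dist}(\widehat x,x_\star)\le\frac C\kappa\sqrt{\frac{n+\log(1/\zeta)}N}.$$

The improvement has four parts.

1. **Noise.** Given the sensing vectors, the errors need only be independent with $\tau$-quantile zero. One bound covers all such laws.
2. **Rate.** The factor $\log N$ disappears from the error and from the Gaussian sample size.
3. **Sensing.** The bound also holds, with no logarithmic loss, for $L\gtrsim\log(n/\zeta)$ coded diffraction patterns.
4. **Tuning.** There is no sample split, clipping level or bandwidth, and the step size does not depend on the noise.

The spectral gap used to initialize RQWF comes from independence of noise and design. We avoid spectral initialization by working with the check loss as a convex function of the matrix $xx^*$. Conditionally on the design, this loss grows linearly outside a small ball around the truth. The proof needs a uniform small-ball property and a sharp bound on a randomly signed sum of the matrices $a_ia_i^*$. For diffraction patterns, $n$ measurements share each mask, and the standard matrix Khintchine inequality would lose a factor $\sqrt{\log n}$. With $L\asymp\log n$ masks, that loss would cancel the entire gain $L^{-1/2}$ from averaging the noise.

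Section 3 defines the algorithm and Section 4 states the results. Appendix A contains the proofs, and Appendix B bounds the computational cost.

## 2 Related Work

The closest results are those of Anonymous (2026) and Li, Ruan & Zhang (2026). The latter treat real signals, Lipschitz losses and noise independent of the design. Their tuning-free prox-linear algorithm has error of order $\sqrt{n\log N/N}$. They obtain the rate without the logarithm for a minimizer of the nonconvex risk over a local ball. Departures from their noise model cost an additive error proportional to a total variation distance. Huang, Li & Needell (2025) attain $\sqrt{n/N}$ with Huber estimators and independent sensing vectors. They need a noise moment of order $q>1$, and dependent noise requires conditional moment conditions. Das & Batra (2026) allow adversarial corruption of the sensing vectors, which we do not cover.

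Coded diffraction patterns were analyzed by Candès, Li & Soltanolkotabi (2015) and Gross, Krahmer & Kueng (2017). Huang & Li (2026) proved noiseless recovery from $O(\log n)$ masks. Cai et al. (2026) bound the matrix error by $O(\log^2(2n)\,\|\varepsilon\|_2/\sqrt N)$. Stability bounds of this kind do not tend to zero under random noise of fixed size. For sub-Gaussian noise of scale $\sigma$ and $L\gtrsim\log^2n$, Huang, Wen & Zhang (2025) obtain error $O(\sqrt\sigma\,L^{-1/4}\log n)$. Their Remark 1.10 asks whether $O(\sigma/(\|x_\star\|\sqrt L))$ is attainable under Gaussian noise. Corollary 4 answers this affirmatively.

Table 1: Statistical guarantees for a unit signal and fixed noise parameters.

| Result | Sensing | Noise | Error |
|---|---|---|---|
| Anonymous | Gaussian, $N\gtrsim n\log N$ | Independent of design; Lipschitz density | $\sqrt{n\log N/N}$ |
| Li–Ruan–Zhang (algorithm) | Real Gaussian, $N\gtrsim n\log N$ | Independent of design; local density bounds | $\sqrt{n\log N/N}$ |
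| Huang–Li–Needell | Independent rows, $N\gtrsim n$ | Centered; moment $q>1$ | $\sqrt{n/N}$ |
| Huang–Wen–Zhang | $L\gtrsim\log^2n$ masks | Centered sub-Gaussian | $(n/N)^{1/4}\log n$ |
| Corollary 4 | Gaussian with $N\gtrsim n$, or $L\gtrsim\log n$ masks | Design-dependent; local mass condition | $\sqrt{n/N}$ |

Several tools are borrowed. Lifting is due to Candès, Strohmer & Voroninski (2013), and the lifted absolute loss appears in Candès & Li (2014). Our growth argument follows the small-ball method (Mendelson, 2015) and the localized analysis of Lipschitz losses (Chinot, Lecué & Lerasle, 2020; d'Orsi, Novikov & Steurer, 2021). Huang, Li & Needell also use the fact that lifted errors have few negative eigenvalues. LQF combines matrix multiplicative weights (Arora & Kale, 2016) with projected subgradient steps (Zinkevich, 2003). Ding & Wang (2023) use restarted mirror descent for sharp lifted problems. The sources of the probabilistic techniques are credited where we use them.

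## 3 Statistical Model and LQF

**Notation.** The matrix $A\in\mathbb C^{N\times n}$ has rows $a_i^*$, and $X_\star=x_\star x_\star^*$. We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm. The error is $\operatorname{dist}(z,x)=\min_\theta\|z-e^{\mathrm i\theta}x\|$.

The responses are

$$Y_i=|a_i^*x_\star|^2+\varepsilon_i,\qquad \mathbb P(\varepsilon_i<0\mid A)\le\tau\le\mathbb P(\varepsilon_i\le0\mid A),\qquad 0<\tau<1. \tag{1}$$

Let $\rho_\tau(s)=s(\tau-\mathbf 1\{s<0\})$. For Hermitian $Z$, the lifted check loss and one of its subgradients are

$$\mathcal L(Z)=\frac1N\sum_i\rho_\tau(Y_i-a_i^*Za_i),\qquad G(Z)=\frac1N\sum_i\big(\mathbf 1\{Y_i<a_i^*Za_i\}-\tau\big)a_ia_i^* .$$

Each round of LQF approximately minimizes $\mathcal L$ over a convex set of size $r$ around the current estimate, and then halves $r$. The set allows a tangent perturbation and a positive semidefinite perturbation.

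**Algorithm 1: Lifted quantile flow (LQF)**

**Input:** the data, $\tau$, a bound $r_0\ge\|x_\star\|^2$ with $r_0>0$, and a step $\eta\in(0,1]$. The default step is $\eta=\sqrt{n/N}$.

Set $z_0=0$ and $S=\lceil\eta^{-2}\log(n+1)\rceil$. For $t=0,1,\dots$:

1. **Restart.** Put $r_t=2^{-t}r_0$, $g_1=0$ and $\Gamma_1=0$. Choose a unit vector $v$ with $z_t=\|z_t\|v$.
2. **Descent.** For $s=1,\dots,S$, set
$$P_s=\frac{e^{-\eta\Gamma_s}}{1+\operatorname{tr}e^{-\eta\Gamma_s}},\qquad Z_s=z_tz_t^*+r_t(vg_s^*+g_sv^*+\widetilde P_s),\qquad \Gamma_{s+1}=\Gamma_s+G(Z_s).$$
Let $g_{s+1}$ be the projection of $g_s-\eta G(Z_s)v$ onto the unit ball.
3. **Rounding.** Let $\lambda$ be the largest eigenvalue of $\bar Z=S^{-1}\sum_sZ_s$, with unit eigenvector $w$. Set $z_{t+1}=\sqrt{\max(\lambda,0)}\,w$.

Here $\widetilde P_s$ is $P_s$ itself or any approximation satisfying

$$\widetilde P_s\succeq0,\qquad \operatorname{tr}\widetilde P_s\le1,\qquad |a_i^*(\widetilde P_s-P_s)a_i|\le\eta\,a_i^*P_sa_i\quad\text{for all } i. \tag{2}$$

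Appendix B constructs such an approximation from products with $A$ and $A^*$. A crude choice of $r_0$ costs only logarithmically many extra rounds.

## 4 Finite-Sample Recovery Theory

**Assumption 1 (Sensing).** One of the following holds.

**(G)** The $a_i$ are independent $\mathcal{CN}(0,I_n)$ vectors.

**(D)** $N=nL$, and $A$ stacks the blocks $UD_1,\dots,UD_L$. The fixed $n\times n$ matrix $U$ has entries of modulus one and satisfies $U^*U=nI$. The diagonal entries $d_{lj}$ of the diagonal matrices $D_l$ are independent copies of a variable $d$ with
$$|d|\le B,\qquad \mathbb Ed=\mathbb Ed^2=0,\qquad \mathbb E|d|^2=1,\qquad \mathbb E|d|^4=1+\nu,\quad\nu>0 .$$

Case (D) includes discrete Fourier transforms in any spatial dimension with the usual octanary masks. Unless stated otherwise, constants $C,c,\beta,\gamma$ are absolute under (G) and depend only on $B,\nu$ under (D).

**Assumption 2 (Noise).** Conditionally on $A$, the errors are independent and satisfy (1).

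Put $F_i(t)=\mathbb P(\varepsilon_i\le t\mid A)$ and

$$\omega_i(u)=\inf\{t>0:\ F_i(t)\ge\tau+u,\ F_i(-t)\le\tau-u\},\qquad\inf\emptyset=\infty .$$

The *quantile radius* $\omega(u)$ is the smallest value that bounds all but at most $\gamma N$ of the $\omega_i(u)$, where $\gamma$ is the constant of Proposition 7. In particular $\omega(u)\le\max_i\omega_i(u)$. For $0<\zeta<1/4$, write

$$\alpha=\sqrt{\frac{n+\log(1/\zeta)}N}.$$

**Theorem 3.** *Let Assumptions 1 and 2 hold, let $x_\star\in\mathbb C^n$ be arbitrary, and suppose*

$$N\ge C\big(n+\log(1/\zeta)\big)\ \text{ under (G)},\qquad L\ge C\log(n/\zeta)\ \text{ under (D)}. \tag{3}$$

*With probability at least $1-\zeta$, Algorithm 1 satisfies, for all $T\ge0$,*

$$\|z_Tz_T^*-X_\star\|_*\le E_T:=\max\Big\{2^{-T}r_0,\ C\,\omega\big(C(\alpha+\eta)\big)\Big\}, \tag{4}$$

*and therefore $\operatorname{dist}(z_T,x_\star)\le\min\{E_T/\|x_\star\|,\sqrt{E_T}\}$.*

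*Also, with probability at least $1-\zeta$, every minimizer $\widehat Z$ of $\mathcal L$ over $\{Z\succeq0\}$ satisfies $\|\widehat Z-X_\star\|_*\le C\omega(C\alpha)$.*

No constant depends on the noise, the signal or $\tau$. The second estimator does not need $r_0$.

**Regular noise.** Suppose that, almost surely and for every $i$,

$$F_i(t)\ge\tau+\kappa t,\qquad F_i(-t)\le\tau-\kappa t\qquad(0<t\le R). \tag{5}$$

Then $\omega(u)\le u/\kappa$ for $u\le\kappa R$, and Theorem 3 gives the following.

**Corollary 4.** *Assume in addition (5) and $C\alpha\le\kappa R$. With $\eta=\sqrt{n/N}$ and $T\ge\log_2(r_0\kappa/\alpha)$, with probability at least $1-\zeta$,*

$$\operatorname{dist}(z_T,x_\star)\le C\min\Big\{\frac{\alpha}{\kappa\|x_\star\|},\ \sqrt{\frac\alpha\kappa}\Big\}.$$

Anonymous (2026) assumes an $\ell$-Lipschitz density on $[-R,R]$ with $f(0)\ge\kappa$. This implies (5) with parameters $\kappa/2$ and $\min\{R,\kappa/(2\ell)\}$, so Corollary 4 covers their whole model.

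For $N(0,\sigma^2)$ noise and $\tau=1/2$, take $R=\sigma$ and $\kappa=c/\sigma$. Under (D), with $n\ge5$ and $L\ge C\log n$, the error is then at most $C\sigma/(\|x_\star\|\sqrt L)$ with probability at least $1-1/n$. This is the bound sought by Huang, Wen & Zhang (2025).

**Other noise regimes.** The same algorithm, with the default step, covers the following cases.

- If $\kappa t$ in (5) is replaced by $(t/\sigma)^b$ for some $b>0$, the statistical term in (4) is at most $C\sigma(C\alpha)^{1/b}$ for small $\alpha$. The density may therefore vanish or blow up at zero.
- If $\tau=1/2$ and $\mathbb P(\varepsilon_i=0\mid A)\ge1/2+C\alpha$ for every $i$, the statistical term is zero and the iterates converge to the exact signal.
- Let $Y_i=|a_i^*x_\star|^2\vartheta_i$, where the $\vartheta_i$ are i.i.d., independent of $A$, with $\tau$-quantile one and density bounded below near one. By Proposition 7 and Markov's inequality, all but $\gamma N$ intensities are at most $\beta\|x_\star\|^2/\gamma$. The relative error is therefore $O(\alpha)$ for small $\alpha$.

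**Computational cost.** One round needs $\operatorname{poly}(1/\eta,\log(NT/\zeta))$ products with $A$ and $A^*$ (Proposition 12). For Fourier measurements with polylogarithmically many masks, a round therefore takes nearly linear time. If $N/n$ is large, the default step is small and rounds become expensive. Under (G) and an upper bound on the local noise mass, one can instead run LQF with a constant step and finish with unsmoothed quantile Wirtinger steps.

**Theorem 5 (Wirtinger refinement).** *Assume (G), Assumption 2, (5), $\|x_\star\|=1$, and $|F_i(t)-\tau|\le M|t|$ for all $i$ and $t$. For suitable absolute constants $c_1,c_2,c_3>0$, put $\varrho=c_1\min\{R,\kappa/M\}$ and $\eta=c_2\kappa\varrho$. Suppose $\alpha\le\eta$, $T\ge\log_2(r_0/\varrho)$ and $0<\mu\le c_3\kappa/M^2$. Using the same data, set*

$$w_0=z_T,\qquad w_{k+1}=w_k-\mu\,G(w_kw_k^*)w_k .$$

*Then, with probability at least $1-\zeta$, for all $k\ge0$,*

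$$\operatorname{dist}(w_k,x_\star)\le\max\{(1-c\mu\kappa)^{k/2}\varrho,\ C\alpha/\kappa\}.$$

A density bounded by $M$ on $[-R,R]$ gives the extra hypothesis with $\max\{M,1/R\}$ in place of $M$. In the model of Anonymous (2026), the improved rate is thus reached with polylogarithmically many passes over the data, as for RQWF.

**Lower bounds.**

**Theorem 6.** *Let Assumption 1 hold.*

*(a) Let $n\ge C$. Let the errors be i.i.d. and independent of $A$, either Cauchy or Gaussian with scale $\sigma$, shifted to have $\tau$-quantile zero. For every $b>0$,*

$$\inf_{\widehat x}\sup_{\|x\|=b}\mathbb P_x\Big\{\operatorname{dist}(\widehat x,x)\ge c\min\Big(b,\frac\sigma b\sqrt{\frac nN}\Big)\Big\}\ge\frac12 .$$

*(b) Under (D), suppose $|d|$ takes $k$ values and there is no noise. For every estimator there is a coordinate signal $e_j$ with $\mathbb P_{e_j}\{\operatorname{dist}(\widehat x,e_j)<1/\sqrt2\}\le k^L/n$.*

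Part (a) extends the Gaussian-design bound of Anonymous (2026, Theorem 3). For fixed $\tau$ and $\zeta$, it matches Corollary 4 up to constants whenever $\|x_\star\|^2\ge\sigma\sqrt{n/N}$. Part (b) is a variant of an observation of Gross, Krahmer & Kueng (2017). Octanary masks have $k=2$, so the term $\log n$ in (3) is necessary.

## 5 Conclusion

Conditional independence and the quantile identity suffice for an efficient recovery guarantee, with error governed by the spacing of nearby noise quantiles. For regular noise the rate is minimax optimal up to constants, for both Gaussian and coded diffraction sensing. We have not optimized the dependence on $\tau$ near $0$ or $1$, and Theorem 5 is proved only for Gaussian sensing. Sparse signals and numerical experiments are outside the scope of this paper.

## A Proofs

### A.1 Auxiliary statements

Replacing $\zeta$ by a fixed fraction of itself changes only constants, and we do so without comment. Let $\mathcal C$ be the cone of Hermitian matrices with at most two negative eigenvalues. The first two propositions concern only the design and assume only Assumption 1.

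**Proposition 7 (Small-ball property).** *There are constants $\beta\ge1$ and $\gamma\in(0,1/2)$ such that, under (3), with probability at least $1-\zeta$,*

$$\frac1N\sum_ia_ia_i^*\preceq\beta I,\qquad \#\{i:|a_i^*Ha_i|\ge\gamma\|H\|_*\}\ge2\gamma N\quad\text{for all }H\in\mathcal C. \tag{6}$$

**Proposition 8 (Random signs).** *Let $\xi_i$ be independent uniform signs, independent of $A$, and let $\mathcal R=\|N^{-1}\sum_i\xi_ia_ia_i^*\|$. Let $p\ge1$ satisfy $n+p\le N$ under (G), or $p+\log n\le L$ under (D). Then*

$$\|\mathcal R\|_{L^p}\le C\sqrt{(n+p)/N}.$$

Define the excess loss $\widehat{\mathcal E}(H)=\mathcal L(X_\star+H)-\mathcal L(X_\star)$ and its conditional mean $\mathcal E(H)=\mathbb E[\widehat{\mathcal E}(H)\mid A]$. The mean is finite because $\rho_\tau$ is 1-Lipschitz.

**Proposition 9 (Growth).** *Under the hypotheses of Theorem 3, fix $u\ge C\alpha$ and put $r_*=2\omega(u)/\gamma$. With probability at least $1-\zeta$, (6) holds and*

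$$\widehat{\mathcal E}(H)\ge\tfrac14\gamma^2u\,\|H\|_*\qquad\text{for all }H\in\mathcal C\text{ with }\|H\|_*>r_* . \tag{7}$$

We use two identities. In both designs, a single vector $a_i$ has independent entries with mean zero, $\mathbb Ea_{ij}^2=0$, $\mathbb E|a_{ij}|^2=1$ and $\mathbb E|a_{ij}|^4=1+\nu$, where $\nu=1$ under (G). Expanding the square gives

$$\mathbb E(a_i^*Ha_i)^2=(\operatorname{tr}H)^2+\sum_{j\ne k}|H_{jk}|^2+\nu\sum_jH_{jj}^2. \tag{8}$$

If phases are aligned so that $z^*x\ge0$, computing the two eigenvalues of $zz^*-xx^*$ gives

$$\|zz^*-xx^*\|_*=\|z-x\|\,\|z+x\|,\qquad\|z+x\|\ge\max\{\|x\|,\|z-x\|\}. \tag{9}$$

### A.2 Proofs of Proposition 9 and Theorem 3

*Proof of Proposition 9.* Write $\widehat{\mathcal E}(H)=N^{-1}\sum_i\varphi_i(a_i^*Ha_i)$ with $\varphi_i(s)=\rho_\tau(\varepsilon_i-s)-\rho_\tau(\varepsilon_i)$. Given $A$, the functions $\varphi_i$ are independent, 1-Lipschitz and zero at zero. For an $A$-measurable $r\in(0,\infty)$, let

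$$\Omega(r)=r^{-1}\sup_{\|H\|_*\le r}|\widehat{\mathcal E}(H)-\mathcal E(H)|.$$

Apply symmetrization and contraction conditionally on $A$. Each costs a factor two in $L^p$ (Ledoux & Talagrand, 1991, Lemma 6.3 and Theorem 4.12). By duality of the nuclear and operator norms, $\|\Omega(r)\|_{L^p}\le4\|\mathcal R\|_{L^p}$. Take $p=\lceil\log(16/\zeta)\rceil$. Proposition 8 and Markov's inequality give

$$\mathbb P\{\Omega(r)>C\lambda\alpha\}\le(e\lambda)^{-p}\le\frac{\zeta}{16\lambda}\qquad(\lambda\ge1). \tag{10}$$

By (1) and the definition of $\omega_i$,

$$\mathbb E[\varphi_i(s)\mid A]=\int_0^s(F_i(t)-\tau)\,dt\ge u\,(|s|-\omega_i(u))_+ . \tag{11}$$

If $r_*=\infty$, assertion (7) is empty. Otherwise take $r=r_*+1/k$ for an integer $k\ge1$, and let $H\in\mathcal C$ have $\|H\|_*=r$. Under (6), at least $\gamma N$ indices satisfy both $|a_i^*Ha_i|\ge\gamma r$ and $\omega_i(u)\le\omega(u)\le\gamma r/2$. Hence (11) gives $\mathcal E(H)\ge\gamma^2ur/2$.

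Use (10) with $\lambda=1$, and let the constant in $u\ge C\alpha$ be large. With probability at least $1-\zeta$, (6) holds and $\widehat{\mathcal E}(H)\ge\gamma^2ur/4$ for all such $H$. Since $\widehat{\mathcal E}$ is convex and $\widehat{\mathcal E}(0)=0$, the inequality in (7) follows along each ray for $\|H\|_*\ge r_*+1/k$. The events on which this conclusion and (6) hold decrease with $k$. Their intersection therefore has probability at least $1-\zeta$. ∎

*Proof of Theorem 3.* A positive semidefinite minimizer has $\widehat Z-X_\star\in\mathcal C$ and $\widehat{\mathcal E}(\widehat Z-X_\star)\le0$. Proposition 9 with $u=C\alpha$ proves the last assertion.

For Algorithm 1, work on the event of Proposition 9 with $u=C(\alpha+\eta)$. Put $e_t=\|z_tz_t^*-X_\star\|_*$.

*One round.* Suppose $e_t\le r_t$. With $E=X_\star-z_tz_t^*$ and $Q=I-vv^*$, set

$$g=r_t^{-1}(I-\tfrac12vv^*)Ev,\qquad P=r_t^{-1}QEQ=r_t^{-1}QX_\star Q .$$

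Then $\|g\|\le1$, $P\succeq0$, $\operatorname{tr}P\le1$, and $X_\star=z_tz_t^*+r_t(vg^*+gv^*+P)$.

Write $G_s=G(Z_s)$. By (6), $\|G_s\|\le\beta$. Expanding $\|g_s-\eta G_sv-g\|^2\ge\|g_{s+1}-g\|^2$ and summing gives

$$\sum_s2\operatorname{Re}\,(g_s-g)^*G_sv\le\eta^{-1}+\eta\beta^2S .$$

The matrix multiplicative weights bound (Arora & Kale, 2016) is as follows. For Hermitian losses of norm at most $\beta$ in dimension $m$, and $\eta\beta\le1$, the normalized exponential weights have regret at most $\eta^{-1}\log m+\eta\beta^2S$ against every positive semidefinite matrix of trace one. Applied to $G_s\oplus0$, it gives

$$\sum_s\langle G_s,P_s-P\rangle\le\eta^{-1}\log(n+1)+2\eta\beta^2S .$$

If $\eta\beta>1$, this inequality holds trivially. Finally, (2) and (6) give $|\langle G_s,\widetilde P_s-P_s\rangle|\le\eta\beta$. Adding the three estimates and using convexity,

$$\widehat{\mathcal E}(\bar Z-X_\star)\le\frac1S\sum_s\langle G_s,Z_s-X_\star\rangle\le C_1\eta r_t,$$

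where $C_1$ depends only on $\beta$.

The quadratic form of $\bar Z-X_\star$ is nonnegative on $\{v,x_\star\}^\perp$, so this matrix lies in $\mathcal C$. Choose the constant in $u$ so that $u\ge24C_1\eta/\gamma^2$. Then (7) yields

$$\|\bar Z-X_\star\|_*\le\max\{r_*,r_t/6\}. \tag{12}$$

*Iteration.* The matrix $z_{t+1}z_{t+1}^*$ is nearest to $\bar Z$ in Frobenius norm among all matrices of the form $ww^*$. Hence, for every $w$,

$$\|z_{t+1}z_{t+1}^*-ww^*\|_*\le2\sqrt2\,\|\bar Z-ww^*\|_F\le3\|\bar Z-ww^*\|_* .$$

With $w=x_\star$, (12) shows that $e_t\le r_t$ and $r_t\ge6r_*$ imply $e_{t+1}\le r_{t+1}$. With $w=z_t$, the bound $\|\bar Z-z_tz_t^*\|_*\le3r_t$ shows that $e_{t+1}\le e_t+9r_t$ in every round.

Let $t_0$ be the first index with $r_{t_0}<6r_*$, possibly infinite. Since $e_0\le r_0$, we have $e_t\le r_t$ for $t\le t_0$. For $t>t_0$, summing the increments gives $e_t\le19r_{t_0}\le114r_*$. This proves (4), and (9) gives the distance bound. ∎

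### A.3 Proof of Proposition 7

For $y\in\mathbb C^N$, write $\operatorname{av}(y)=N^{-1}\sum_iy_i$ and $\|y\|_N^2=\operatorname{av}|y|^2$. Products and functions of vectors act entrywise. Define

$$\chi(h)=\operatorname{av}\big(e^{\mathrm i\operatorname{Re}Ah}\big).$$

**Lemma 10.** *Fix $b\ge1$ and $\theta\in(0,1)$. If (3) holds with a large enough constant, depending also on $b$ and $\theta$, then $\sup_{\|h\|\le b}|\chi(h)-\mathbb E\chi(h)|\le\theta$ with probability at least $1-\zeta$.*

Under (D), we expose the masks one scale of $h$ at a time, an idea of Cherapanamjeri & Nelson (2022). A summation by parts keeps the number of masks at order $\log n$.

*Proof.* Under (G), symmetrization and contraction, applied to $\sin$ and $\cos-1$, bound the expected supremum by $Cb\sqrt{n/N}$. The bounded differences inequality adds $C\sqrt{\log(1/\zeta)/N}$.

Now assume (D). Let $K$ be a large integer to be chosen. In this proof $C$ depends only on $B,b$, while $C'$ may also depend on $\theta,K$. Put $\Lambda=\log(n/\zeta)$ and $\lambda=\sqrt{\Lambda/L}$. Since $U^*U=nI$, mask arrays $\mathbf d,\mathbf d'$ with entries bounded by $B$ satisfy

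$$\|A(\mathbf d)h\|_N\le B\|h\|,\qquad\|A(\mathbf d)h-A(\mathbf d')h\|_N\le L^{-1/2}\|h\|_\infty\|\mathbf d-\mathbf d'\|_F. \tag{13}$$

*Step 1: scales.* Round the real and imaginary parts of $h$ toward zero to multiples of $\theta/(8B\sqrt n)$. By (13), this changes $\chi-\mathbb E\chi$ by at most $\theta/2$. It suffices to treat these grid vectors.

Sort the coordinates of $h$ by decreasing modulus. Divide them into consecutive blocks $I_0,\dots,I_m$ with $|I_j|=2^jK$, the last block possibly smaller. Then $m\le\log_2n$. Let $h_j$ be the restriction of $h$ to $I_j$, and put $b_j=\|h_j\|$ and $h_{>j}=\sum_{k>j}h_k$. We have

$$\sum_jb_j^2\le b^2,\qquad\|h_{>j}\|_\infty\le b_j/\sqrt{2^jK}. \tag{14}$$

Call $(I_0,h_0,\dots,I_j,h_j)$ a *prefix of order $j$*. It has fewer than $2^{j+1}K$ entries, each with at most $C'n^2$ choices of position and value. There are thus at most $\exp(C'2^j\Lambda)$ prefixes of order $j$.

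We use Talagrand's convex concentration inequality. If $f$ is convex and $\ell$-Lipschitz on a product of discs of radius $B$, and its arguments are independent, then $\mathbb P(|f-\mathbb Ef|>C\ell t)\le Ce^{-t^2}$. This is Theorem 2.1.13 of Tao (2012), applied to a convex Lipschitz extension of $f$. Below we apply it conditionally, a bounded number of times for each fixed prefix of order $j$, with $t^2=C'2^j\Lambda$. By a union bound, all these estimates hold together with probability at least $1-\zeta/2$.

*Step 2: telescoping.* Put $v_j=\operatorname{Re}Ah_j$ and

$$W_{-1}=0,\qquad W_0=e^{\mathrm iv_0},\qquad W_j=W_{j-1}e^{\mathrm iv_j+b_j^2/4}\quad(j\ge1).$$

Then $\|W_j\|_\infty\le C$, and (13) gives $\|W_j-W_{j-1}\|_N\le Cb_j$ for $j\ge1$. Let $q_j(s)=e^{\mathrm is+b_j^2/4}-1-\mathrm is$. Summing the linear terms by parts gives

$$W_m=W_0+\sum_{j=1}^mW_{j-1}q_j(v_j)+\mathrm i\sum_{j=0}^{m-1}(W_j-W_{j-1})\operatorname{Re}Ah_{>j}. \tag{15}$$

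For $\|g\|\le b$, an entry of $\operatorname{Re}Ag$ is a sum of independent centered variables. The $k$th is bounded by $B|g(k)|$ and has variance $|g(k)|^2/2$, because $\mathbb Ed^2=0$. Taylor expansion of each characteristic function gives

$$\big|\mathbb Ee^{\mathrm i(\operatorname{Re}Ag)_i}-e^{-\|g\|^2/4}\big|\le C\|g\|_\infty\|g\|^2. \tag{16}$$

*Step 3: the first block.* The variable $\operatorname{av}(W_0)$ is an average of $L$ independent variables of modulus at most one. By Hoeffding's inequality, with probability at least $1-\zeta/2$, we have $|\operatorname{av}(W_0)-\mathbb E\operatorname{av}(W_0)|\le C'\lambda$ for all prefixes of order zero.

*Step 4: the nonlinear terms.* Fix a prefix of order $j\ge1$ and condition on the mask entries in $I_0\cup\dots\cup I_{j-1}$. This fixes $W_{j-1}$. By (14) and (16), the conditional mean of $\operatorname{av}(W_{j-1}q_j(v_j))$ has modulus at most $Cb_j^2/\sqrt K$.

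For $v\in\mathbb R^N$, let $\Phi(v)$ be the real or imaginary part of $\operatorname{av}(W_{j-1}q_j(v))$. We have $|q_j''|\le C$ and $|q_j'(s)|\le C(|s|+b_j)$. Thus $\Phi$ is the difference of the convex functions $\Phi+C\|v\|_N^2$ and $C\|v\|_N^2$. Both are $Cb_j$-Lipschitz for $\|\cdot\|_N$ on the ball $\|v\|_N\le Bb_j$.

The vector $v_j$ lies in this ball and is a real-linear function of the mask entries in $I_j$. By (13) and (14), the two convex functions have Lipschitz constant at most $Cb_jb_{j-1}/\sqrt{2^jKL}$ in those entries. Step 1 gives

$$|\operatorname{av}(W_{j-1}q_j(v_j))|\le Cb_j^2/\sqrt K+C'\lambda\,b_jb_{j-1}.$$

By (14), the sum over $j$ is at most $C/\sqrt K+C'\lambda$.

*Step 5: the linear terms.* Fix a prefix of order $j<m$ and condition on the mask entries in its blocks. This fixes $w=W_j-W_{j-1}$. Let $J$ be the set of remaining coordinates, and put

$$\Psi=\sup\big\{|\operatorname{av}(w\operatorname{Re}Ag)|:\ \operatorname{supp}g\subseteq J,\ \|g\|\le b,\ \|g\|_\infty\le b_j/\sqrt{2^jK}\big\}.$$

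Every possible $h_{>j}$ is included in this supremum. Let $A_J$ consist of the columns of $A$ in $J$, and split $w$ into $L$ pieces $w_l\in\mathbb C^n$. The remaining mask entries are independent and centered, so conditionally

$$\mathbb E\|A_J^*w\|^2=\sum_l\sum_{k\in J}|(U^*w_l)_k|^2\le nN\|w\|_N^2 .$$

The same bound holds for $\bar w$. Since $\Psi\le b(\|A_J^*w\|+\|A_J^*\bar w\|)/(2N)$, we get $\mathbb E\Psi\le b\|w\|_N/\sqrt L$.

The function $\Psi$ is convex in the remaining mask entries. By (13), its Lipschitz constant is at most $\|w\|_Nb_j/\sqrt{2^jKL}$. Step 1 gives

$$\Psi\le\|w\|_N\big(bL^{-1/2}+C'\lambda b_j\big).$$

Here $\|w\|_N=1$ for $j=0$ and $\|w\|_N\le Cb_j$ otherwise. Also $\sum_{j\ge1}b_j\le b\sqrt m\le C\sqrt\Lambda$. The average of the last sum in (15) therefore has modulus at most $C'\lambda$.

*Step 6: conclusion.* Let $\phi=e^{-\|h_{>0}\|^2/4}\le1$. Then $\chi(h)=\phi\operatorname{av}(W_m)$. Independence, (14) and (16) give $|\mathbb E\chi(h)-\phi\,\mathbb E\operatorname{av}(W_0)|\le C/\sqrt K$. By Steps 3–5,

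$$|\chi(h)-\mathbb E\chi(h)|\le C/\sqrt K+C'\lambda$$

for all grid vectors. Choose $K$, and then the constant in (3), to make this at most $\theta/2$. ∎

*Proof of Proposition 7.* The first part of (6) holds with $\beta=B^2$ under (D), by (13). Under (G) it holds with $\beta=4$, except with probability $\zeta/2$, by the standard bound on the norm of a Gaussian matrix.

Let $H=H_+-H_-\in\mathcal C$ be split into positive and negative parts, with $\|H\|_*=1$. As $H_-$ has rank at most two,

$$1=\operatorname{tr}H+2\operatorname{tr}H_-\le|\operatorname{tr}H|+2\sqrt2\,\|H\|_F\le3\sqrt{(\operatorname{tr}H)^2+\|H\|_F^2}.$$

Put $s_\pm=a_i^*H_\pm a_i$ and $s=s_++s_-$. By (8), $\mathbb E(s_+-s_-)^2\ge\min(1,\nu)/9$. The variable $s$ is a convex combination of variables $|a_i^*v|^2$ with $\|v\|=1$. Each $a_i^*v$ is sub-Gaussian, so $\mathbb Es^3\le C$. It follows that $\mathbb E[(s_+-s_-)^2;\,s>K]\le C/K$. For a large constant $K$,

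$$\mathbb E(e^{-s_+}-e^{-s_-})^2\ge e^{-2K}\,\mathbb E[(s_+-s_-)^2;\,s\le K]\ge e^{-2K}\min(1,\nu)/18=:6\gamma. \tag{17}$$

Let $P\succeq0$ have $\operatorname{tr}P\le2$, and let $h\sim\mathcal{CN}(0,4P)$ be an auxiliary vector. Then $e^{-a^*Pa}=\mathbb E_he^{\mathrm i\operatorname{Re}a^*h}$ for every $a$, and $\mathbb P(\|h\|>b)\le8/b^2$. On the event of Lemma 10, for all such $P$,

$$\Big|\frac1N\sum_i\big(e^{-a_i^*Pa_i}-\mathbb Ee^{-a_i^*Pa_i}\big)\Big|\le\theta+16/b^2\le\gamma/2,$$

where $\theta$ and $b$ are suitable constants.

Expand the square in (17) and apply this bound to $2H_+$, $2H_-$ and $H_++H_-$. The empirical average of $(e^{-s_+}-e^{-s_-})^2$ is at least $4\gamma$. Each term is at most $\min\{1,|a_i^*Ha_i|\}$. Hence at least $3\gamma N$ indices have $|a_i^*Ha_i|\ge\gamma$. ∎

### A.4 Proof of Proposition 8

We need a moment bound for Gaussian matrices with independent rows, a class studied by Bandeira & Boedihardjo (2021). The comparison with a smaller standard Gaussian matrix follows the strategy of Bandeira & van Handel (2016). The treatment of individual Wick terms builds on ideas of Haagerup & Thorbjørnsen (1999) and Buchholz (2001).

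**Lemma 11.** *Let $y_1,\dots,y_k\in\mathbb C^n$ be independent, with $y_j\sim\mathcal{CN}(0,\Sigma_j)$. Suppose $\|\Sigma_j\|\le s^2$, $\operatorname{tr}\Sigma_j\le V$ and $\|\sum_j\Sigma_j\|\le V$. For every integer $q\ge1$,*

$$\mathbb E\operatorname{tr}\Big(\sum_jy_jy_j^*\Big)^q\le n\,[C(V+qs^2)]^q .$$

*Proof.* By scaling, take $s=1$. Put $m=\lceil V\rceil+q$. For a permutation $\pi$ of $\mathbb Z/q\mathbb Z$, let $\pi'(t)=\pi(t)+1$, and let $\#\pi$ be its number of cycles. By Wick's formula, the left side equals $\sum_\pi\mathcal T_\pi$, where

$$\mathcal T_\pi=\sum_{(j_t):\ j_{\pi(t)}=j_t}\ \prod_{\text{cycles }(t,\pi'(t),\dots)\text{ of }\pi'}\operatorname{tr}\big(\Sigma_{j_t}\Sigma_{j_{\pi'(t)}}\cdots\big).$$

We claim that

$$|\mathcal T_\pi|\le n\,m^{\#\pi+\#\pi'-1}. \tag{18}$$

The lemma follows from this claim. Indeed, for an $m\times m$ standard complex Gaussian matrix $\Xi$, the same formula gives $\mathbb E\operatorname{tr}(\Xi\Xi^*)^q=\sum_\pi m^{\#\pi+\#\pi'}$. Since $q\le m$, we obtain $\sum_\pi|\mathcal T_\pi|\le n\,\mathbb E\|\Xi\|^{2q}\le n(Cm)^q$.

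*A graph.* Each cycle of $\pi$ carries one summation *variable*, and each cycle of $\pi'$ gives one *trace*. For each $t$, join the variable and the trace containing $t$ by an edge. Edges thus correspond to the factors $\Sigma_{j_t}$. This bipartite multigraph is connected, because $\pi'\pi^{-1}$ is the cyclic shift. Choose a spanning tree rooted at a trace.

*An order of evaluation.* Fix the values of the variables. We compute the product of traces by a sequence of linear maps between Hilbert spaces, starting and ending with $\mathbb C$. Each trace uses its own tensor factor $\mathbb C^{n\times n}$, with the Frobenius norm.

- The root trace is *opened* by tensoring with $I_n$. Its factors are applied from right to left, each $\Sigma_j$ as two left *multiplications* by $\Sigma_j^{1/2}$. It is *closed* by taking the inner product with $I_n$.
- Any other trace has a distinguished factor $\Sigma_j$, the tree edge to its parent. By cyclicity the trace equals $\langle\Sigma_j^{1/2},\Pi\,\Sigma_j^{1/2}\rangle$, where $\Pi$ is the product of its other factors. It is opened and closed with $\Sigma_j^{1/2}$ in place of $I_n$, and the factors of $\Pi$ are applied as above.
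- When the factor being applied is a tree edge to a child variable, all child traces of that variable are evaluated recursively between its two multiplications.

Maps on different tensor factors commute, so the composition is the product of the traces. Every opening or closing that involves a variable lies between two multiplications involving that variable. Hence the first and last maps involving any given variable are distinct multiplications.

*The summation.* Give each variable a further tensor factor $\mathbb C^k$. Replace the maps $K(j)$ involving that variable by

$$y\mapsto\sum_jK(j)y\otimes e_j\ \ \text{(first)},\qquad y\otimes e_j\mapsto K(j)y\otimes e_j\ \ \text{(intermediate)},\qquad y\otimes e_j\mapsto K(j)y\ \ \text{(last)}.$$

The new composition is multiplication by the number $\mathcal T_\pi$.

The first and last maps of each variable have norm $\|\sum_j\Sigma_j\|^{1/2}\le\sqrt m$. An intermediate map has norm $\max_j\|K(j)\|$. This is at most $1$ for a multiplication, and at most $\max_j(\operatorname{tr}\Sigma_j)^{1/2}\le\sqrt m$ for an opening or closing. The opening and closing of the root each have norm $\sqrt n$. Multiplying these norms proves (18). ∎

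*Proof of Proposition 8.* Under (G), the variables $\xi_i|a_i^*v|^2$ are independent, centered and sub-exponential for each unit $v$. Bernstein's inequality and a $1/4$-net give

$$\mathbb P\Big\{\mathcal R>C\Big(\sqrt{\frac{n+t}N}+\frac{n+t}N\Big)\Big\}\le2e^{-t}.$$

Integration proves the claim.

Under (D), index the signs as $\xi_{lk}$. Then $\mathcal R=\|\Theta\|/L$, where

$$\Theta=\sum_lD_l^*O_lD_l,\qquad O_l=n^{-1}U^*\operatorname{diag}(\xi_{l1},\dots,\xi_{ln})U .$$

Each $O_l$ is unitary. Put $q=\lceil p+\log n\rceil\le2L$, so that $n^{1/(2q)}\le2$. For a random matrix or scalar $X$, write $[X]=(\mathbb E\|X\|^{2q})^{1/(2q)}$.

*Diagonal part.* The entry $\Theta_{jj}=n^{-1}\sum_{l,k}\xi_{lk}|d_{lj}|^2$ is a Rademacher sum whose squared coefficients total at most $B^4L/n$. Khintchine's inequality gives $[\operatorname{diag}\Theta]\le C\sqrt{qL/n}$.

*Decoupling.* Let $J$ be a uniformly random set of coordinates, with coordinate projection $\Pi_J$. The off-diagonal part of $\Theta$ equals $4\,\mathbb E_J(\Pi_J\Theta\Pi_{J^c})$. Let $D_l'$ be independent copies of the masks, and put

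$$\Theta'=\sum_lD_l^*O_lD_l'=\sum_{l,j}\bar d_{lj}\,e_je_j^*O_lD_l'.$$

For fixed $J$, the matrices $\Pi_J\Theta\Pi_{J^c}$ and $\Pi_J\Theta'\Pi_{J^c}$ have the same law. Therefore $[\Theta-\operatorname{diag}\Theta]\le4[\Theta']$.

Form $\Theta''$ from $\Theta'$ by replacing the $\bar d_{lj}$ with independent $\mathcal{CN}(0,1)$ variables. Condition on $\xi$ and $D'$, and treat the real and imaginary parts of the $\bar d_{lj}$ separately. Symmetrization and contraction replace them by signs, and Jensen's inequality replaces the signs by Gaussians. This gives $[\Theta']\le C[\Theta'']$.

*Gaussian rows.* Let $V_j$ be the $L\times n$ matrix whose $l$th row is $e_j^*O_lD_l'$. Given $\xi$ and $D'$, the conjugate transposes of the rows of $\Theta''$ are independent $\mathcal{CN}(0,\Sigma_j)$ vectors with $\Sigma_j=V_j^*V_j$. Because the $O_l$ are unitary,

$$\operatorname{tr}\Sigma_j\le B^2L,\qquad\sum_j\Sigma_j=\sum_lD_l'^*D_l'\preceq B^2L\,I .$$

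It remains to bound $s=\max_j\|V_j\|$. For unit vectors $y\in\mathbb C^L$ and $v\in\mathbb C^n$,

$$y^*V_jv=\frac1n\sum_{l,k}\xi_{lk}\,\bar y_l\,\bar U_{kj}\,(UD_l'v)_k .$$

The squared moduli of these coefficients total at most $B^2/n$. Hoeffding's inequality, $1/4$-nets of both spheres and a union bound over $j$ give $\mathbb P\{s>C\sqrt{(n+L+t)/n}\}\le e^{-t}$. Since $q\le2L$, it follows that $[s]\le C\sqrt{1+L/n}$.

Apply Lemma 11 conditionally and use $q\le2L$ once more:

$$[\Theta'']\le C\big(\sqrt L+\sqrt q\,[s]\big)\le C\big(\sqrt L+\sqrt{qL/n}\big).$$

Combining the estimates and dividing by $L$ gives $\|\mathcal R\|_{L^p}\le C\sqrt{(n+q)/N}\le C\sqrt{(n+p)/N}$. ∎

### A.5 Proof of Theorem 5

As in Li, Ruan & Zhang (2026), we use quadratic growth on an annulus around the signal. The hypotheses imply $\kappa\le M$ and $\kappa R\le1$. Thus $\alpha\le\eta$ implies (3) when $c_2$ is small.

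Put $r=C_2\alpha/\kappa$ for a large absolute constant $C_2$, and write $|H|_r=\max\{\|H\|_*,r\}$. Apply (10) at radius $2^kr$ with $\lambda=2^k$, for all $k\ge0$. Except with probability $\zeta/8$, every Hermitian $H$ satisfies

$$|\widehat{\mathcal E}(H)-\mathcal E(H)|\le C\alpha|H|_r^2/r=(C/C_2)\,\kappa|H|_r^2 . \tag{19}$$

Let $\psi(s)=\int_0^{|s|}\min(Mt,1)\,dt$. This function is 1-Lipschitz, and the rows of $A$ are independent. The proof of (19) therefore applies also to $N^{-1}\sum_i\psi(a_i^*Ha_i)$ and its unconditional mean. By (8), that mean is at most $M\|H\|_*^2$. The integral formula in (11) gives $0\le\mathcal E(H)\le N^{-1}\sum_i\psi(a_i^*Ha_i)$. Consequently

$$|\widehat{\mathcal E}(H)|\le CM|H|_r^2\qquad\text{for all Hermitian }H. \tag{20}$$

For $H\in\mathcal C$ with $\|H\|_*\le R$, conditions (5) and (6) give $\mathcal E(H)\ge\gamma^3\kappa\|H\|_*^2$. For large $C_2$, (19) yields

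$$\widehat{\mathcal E}(H)\ge\tfrac12\gamma^3\kappa\|H\|_*^2\qquad(H\in\mathcal C,\ r\le\|H\|_*\le R). \tag{21}$$

Now let $e=\operatorname{dist}(w,x_\star)\le\varrho$, with $c_1\le1/3$. Align the phase of $x_\star$ with $w$, and put $h=w-x_\star$, $H=ww^*-X_\star$ and $G=G(ww^*)$. By (9), $e\le\|H\|_*\le3e\le R$. Let $\bar e=\max(e,r)$. The subgradient inequality and (20) give

$$\bar e\,\|G\|=\sup_{\|H'\|_*\le\bar e}\langle G,H'\rangle\le\sup_{\|H'\|_*\le\bar e}\widehat{\mathcal E}(H+H')-\widehat{\mathcal E}(H)\le CM\bar e^2 .$$

Hence $\|G\|$ and $\|Gw\|$ are at most $CM\bar e$.

Suppose $e\ge r$. Since $wh^*+hw^*=H+hh^*$ and $\langle G,H\rangle\ge\widehat{\mathcal E}(H)$, (21) gives, for small $c_1$,

$$2\operatorname{Re}h^*Gw=\langle G,H\rangle+h^*Gh\ge\tfrac12\gamma^3\kappa e^2-CMe^3\ge\tfrac14\gamma^3\kappa e^2 .$$

For small $c_3$, the distance $e_+$ after one step satisfies

$$e_+^2\le\big(1-\tfrac14\gamma^3\mu\kappa+C\mu^2M^2\big)e^2\le(1-c\mu\kappa)e^2 .$$

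If instead $e<r$, then $e_+\le r+C\mu Mr\le2r$.

Finally, choose $c_2$ small. Then $2r\le\varrho$, and Theorem 3 together with $\omega(u)\le u/\kappa$ gives $\operatorname{dist}(w_0,x_\star)\le\varrho$. Induction on $k$ proves the bound. Allow failure probability $\zeta/2$ for Theorem 3, $\zeta/4$ for (6), and $\zeta/8$ for each use of (19). ∎

### A.6 Proof of Theorem 6

(a) We follow the Fano argument of Anonymous (2026), using (8) in place of a Gaussian moment identity. Dividing the responses by $b^2$ reduces the claim to $b=1$.

Choose $e^{cn}$ unit vectors $v_j\in\mathbb R^{n-1}$ with pairwise distances at least $1/2$. Put

$$x_j=(\sqrt{1-t^2},\,tv_j),\qquad t=c'\min\{1,\sigma\sqrt{n/N}\},\qquad c'\le1/2 .$$

The inner products of the $x_j$ are positive, so their pairwise phase distances are at least $t/2$.

The matrix $H_j=x_jx_j^*-e_1e_1^*$ has trace zero and $\|H_j\|_F^2=2t^2$. A location shift by $\Delta$ has Kullback–Leibler divergence $\log(1+\Delta^2/(4\sigma^2))$ for Cauchy noise and $\Delta^2/(2\sigma^2)$ for Gaussian noise. The law of $A$ does not depend on the signal, and the responses are independent given $A$. By (8),

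$$\mathrm{KL}(\mathbb P_{x_j},\mathbb P_{e_1})\le\frac1{2\sigma^2}\sum_i\mathbb E(a_i^*H_ja_i)^2\le\frac{CNt^2}{\sigma^2}\le Cc'^2n .$$

For small $c'$ and $n\ge C$, Fano's inequality shows that every decoder of $j$ has average error probability at least $1/2$. An estimate at distance less than $t/4$ from $x_j$ identifies $j$, and the claim follows.

(b) For the signal $e_j$, every intensity in pattern $l$ equals $|d_{lj}|^2$. Given the masks, the $n$ coordinate signals produce at most $k^L$ distinct data sets. These signals are at mutual distance $\sqrt2$, so an estimator is at distance less than $1/\sqrt2$ from the truth for at most $k^L$ of them. Averaging over the masks, over any randomness of the estimator, and over $j$ proves the claim. ∎

## B Numerical Guarantees

**Proposition 12.** *Suppose $N^{-1}A^*A\preceq\beta I$. There is a randomized implementation of $T$ rounds of Algorithm 1 for which (2) holds at every step with probability at least $1-\zeta$. Each round uses*

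$$O\big(\eta^{-5}\log^2(n+1)\log(NST/\zeta)\big)$$

*products of $A$ or $A^*$ with a vector. With $m=O(\eta^{-4}\log(n+1)\log(NST/\zeta))$, its remaining work is $N\operatorname{poly}(m)$ arithmetic operations and one Hermitian eigendecomposition of order at most $m$.*

*Proof.* We use the sketch of Arora & Kale (2016). The matrix $\Gamma_s$ equals $A^*\operatorname{diag}(y)A$ for a stored real vector $y$. Also $\|\eta\Gamma_s\|\le K:=\eta S\beta=O(\eta^{-1}\log(n+1))$.

Let $f$ be the Taylor polynomial of $e^{-x/2}$ of degree $j-1$. Its relative error on $[-K,K]$ is at most $e^K(eK/(2j))^j$. This is at most $\eta/100$ for some $j=O(\eta^{-1}\log(n+1))$. Then $f(\eta\Gamma_s)^2$ lies between $(1\pm\eta/20)e^{-\eta\Gamma_s}$ in the semidefinite order.

Draw a fresh standard complex Gaussian matrix $\Xi\in\mathbb C^{n\times k}$ with $k=\lceil C\eta^{-2}\log(NST/\zeta)\rceil$. Set

$$V=k^{-1/2}f(\eta\Gamma_s)\Xi,\qquad\widetilde P_s=\frac{VV^*}{1+\|V\|_F^2}.$$

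Condition on the data and the earlier steps. By Bernstein's inequality, the $N+1$ quantities $\|V^*a_i\|^2$ and $\|V\|_F^2$ are all within a factor $1\pm\eta/20$ of their means, except with probability $\zeta/(ST)$. The numerator and denominator of $a_i^*\widetilde P_sa_i$ are then each within a factor $1\pm\eta/5$ of those of $a_i^*P_sa_i$. This proves (2), and a union bound covers all $ST$ steps.

Computing $V$, all values $a_i^*Z_sa_i$, and $G(Z_s)v$ takes $O(jk)$ products. A round therefore takes $O(Sjk)$ products. The range of $\bar Z$ lies in the span of $m=O(Sk)$ stored vectors. Orthonormalizing them reduces the rounding step to an eigendecomposition of order at most $m$. ∎

When $U$ is a Fourier matrix, a product with $A$ or $A^*$ costs $O(N\log(2n))$. With the default step $\eta=L^{-1/2}$, one round then costs $n\operatorname{poly}(L,\log(nT/\zeta))$ operations.
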